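\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{Multivariate categorical response regression when the responses are never observed together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the joint multinomial logistic regression of several categorical responses can be estimated when every subject reveals only one of them. It can. On the set of models whose cells have distinct slopes, the marginal regressions determine the joint regression and the Fisher information is everywhere nonsingular. One continuous predictor suffices, and neither conditional independence nor an instrument is needed. We find the exact number of predictor values in general position required for generic local identification. We also determine the cost of weak predictors: for a generic $K\times K$ table and one predictor with effects of size $\epsilon$, the local minimax squared error for the log odds ratios is of order $\min\{1,1/(n\epsilon^{2K})\}$. Finally, a norm-constrained version of the semi-supervised estimator of Molstad and Rothman attains the usual sparse high-dimensional rate without a single complete observation.
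\end{abstract}

\section{Introduction}

Categorical responses that are of joint interest are often recorded in different studies. For example, one cohort may report gene expression and tumor subtype, while a second reports gene expression and five-year survival. Each cohort supports a regression of one response on the predictors, but neither seems to say anything about the association between the responses. In this article, we show that under the standard joint model the two regressions generally determine the association, and we measure how much data this takes. We state results for two responses and give the general case in Section \ref{sec:multi}.

\subsection{Bivariate regression with unpaired responses}

Let $Y=(Y_1,Y_2)$ take values in the set of cells $\mathcal C=[J]\times[K]$, where $J,K\ge2$ and $[J]=\{1,\dots,J\}$. Write $x=(1,z')'\in\R^p$, with $z\in\R^d$ and $p=d+1\ge2$. Molstad and Rothman (2023) study the model
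\begin{equation}\label{eq:model}
P(Y=c\mid z)=\frac{\exp(a_c+b_c'z)}{\sum_{\bar c\in\mathcal C}\exp(a_{\bar c}+b_{\bar c}'z)},\qquad c\in\mathcal C .
\end{equation}
We call $b_c\in\R^d$ the \emph{slope} of cell $c$, and let $\beta$ be the matrix with columns $(a_c,b_c')'$. Two such matrices are regarded as equal if one is obtained from the other by adding a common vector to all columns. Let $D$ be the contrast matrix for which $D'\beta'x$ lists all log odds ratios at $x$. Throughout,
\[
C=JK,\qquad q=J+K-2,\qquad \rho=(C-1)/q>1 .
\]
Thus a table has $\rho$ times as many free probabilities as its margins.

Molstad and Rothman (2023) penalize the rows of $\beta$ and of $\beta D$, and prove an error bound for complete data. They also propose, without statistical theory, a semi-supervised estimator in which a subject with one missing response contributes a marginal likelihood. That criterion still makes sense when \emph{no} subject is complete. Does it then estimate anything? We work under the following sampling scheme.
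\begin{itemize}
\item[] \textbf{A1.} The pairs $(z_i,Y_i)$, $i\in[n]$, are independent and identically distributed and follow \eqref{eq:model}. The vector $z_i$ has a Lebesgue density and finite second moments. We observe $(z_i,g_i,Y_{i,g_i})$, where the $g_i$ are independent of each other and of the pairs, and $P(g_i=g)=\omega_g>0$ for every response $g$.
\end{itemize}
At any one value of $z$, the margins are compatible with all values of the odds ratios. Any information on association must therefore come from the way the margins vary with $z$.

\subsection{Statistical matching}

Combining samples in which some variables are never seen together is known as statistical matching or data fusion. The usual options are to impose an identifying constraint, such as independence given observed or latent variables (Ahfock et al., 2019), or to report the set of compatible tables (D'Orazio et al., 2006). A third option is an instrument. For instance, if $Y_2$ is independent of $z$ given $Y_1$, the table can be recovered by the ecological regression of Goodman (1953).

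The idea that a parametric model can replace such constraints is not new. Evans et al.\ (2021) develop inference for a parametric regression from fused samples, assuming that the derivative of their estimating equation is nonsingular. Wang (2021) studies identification of demand for bundles from product-level market shares. For the unrestricted model \eqref{eq:model}, we prove nonsingularity and global uniqueness under explicit conditions. We know of no earlier result of this kind, nor of earlier versions of the thresholds and rates in Section \ref{sec:stat}.

\subsection{Coarse labels and mixture models}

Observing one response amounts to observing a coarse label for $Y$. Motwani et al.\ (2023) fit multinomial logistic regressions to coarse labels, but require every fine category to appear on its own in some dataset. Fotakis et al.\ (2021) require the coarsening to preserve information about the distribution of the fine label. Margins meet neither requirement. Each margin of \eqref{eq:model} is also a mixture of experts, but the identifiability theory of Jiang and Tanner (1999) needs distinct experts, whereas here a whole row of cells shares one.

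Some of our tools come from the mixture literature. Comparison of leading exponential terms goes back to Teicher (1963), and our treatment of weak predictors parallels the moment matching of Heinrich and Kahn (2018).

\section{Identification from the marginal distributions}\label{sec:ident}

A \emph{twin} of $\beta$ is a matrix $\tilde\beta\ne\beta$ that gives each response the same conditional distribution as $\beta$ does, for all $z$. By analyticity, this is equivalent to giving the data in A1 the same distribution. We say that $\beta$ is \emph{identified} if it has no twin. Let $\mathcal I(\beta)$ be the Fisher information in one observation under A1 for the $p(C-1)$ free parameters.

\begin{theorem}\label{thm:ident}
Let the intercepts be arbitrary.
\begin{itemize}
\item[(i)] If the slopes of $\beta$ are distinct, then $\mathcal I(\beta)$ is nonsingular and $\beta$ has no twin with distinct slopes.
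\item[(ii)] If no slope of $\beta$ is a convex combination, with rational weights, of the slopes of the other cells, then $\beta$ is identified.
\end{itemize}
\end{theorem}

All proofs are in the Supplementary Material. The condition in (ii) holds as soon as it holds for the coefficients of one predictor, and for one predictor it excludes countably many hyperplanes. None of these contains the null space of $D'$. Indeed, the array that counts the coordinates a cell shares with $c$ lies in that null space and is uniquely maximized at $c$. Hence a single generic predictor that has \emph{no effect on any odds ratio} suffices to identify all of the odds ratios. In particular, $\beta$ is identified with probability one under each of the four main simulation models of Molstad and Rothman (2023).

Part (i) cannot be extended to exclude twins with tied slopes. Let $J$ and $K$ be coprime, number the categories from zero, and take $d=1$ and zero intercepts. Let $b_{jk}$ be the integer in $\{0,\dots,JK-1\}$ congruent to $j$ modulo $J$ and to $k$ modulo $K$. Row $j$ contains the slopes $j,j+J,\dots,j+(K-1)J$, so $P(Y_1=j\mid z)\propto e^{jz}$. Likewise, $P(Y_2=k\mid z)\propto e^{kz}$. These are the margins of the independence model $\tilde b_{jk}=j+k$. For example,
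\[
b=\begin{pmatrix}0&4&2\\3&1&5\end{pmatrix}\qquad\text{and}\qquad
\tilde b=\begin{pmatrix}0&1&2\\1&2&3\end{pmatrix}
\]
cannot be distinguished by unpaired data.

For generic intercepts, we can say exactly which ties make the information singular. Call the slopes \emph{cyclic} if some set of cells with a common slope supports a nonzero real array whose margins are all zero. For two responses, this means that those cells, viewed as edges joining rows to columns, contain a cycle.

\begin{prop}\label{prop:ties}
Fix the slopes. If they are cyclic, then for every choice of intercepts $\mathcal I(\beta)$ is singular and $\beta$ has a twin. Otherwise, $\mathcal I(\beta)$ is nonsingular for almost every choice of intercepts.
\end{prop}

\section{Statistical properties}\label{sec:stat}

\subsection{Number of predictor values}

Suppose first that the margins are known only at design points $x_1,\dots,x_N$. Let $\mathcal M(\beta)\in\R^{Nq}$ list the free marginal probabilities at these points. Counting parameters shows that $N\ge p\rho$ is needed. This count is sharp for every design in general position.

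\begin{theorem}\label{thm:design}
Suppose that any $\min(N,p)$ of the vectors $x_1,\dots,x_N$ are linearly independent. The following hold for almost every $\beta$.
\begin{itemize}
\item[(i)] The Jacobian of $\mathcal M$ at $\beta$ has rank $\min\{Nq,\,p(C-1)\}$. Thus $\mathcal M(\beta)$ determines $\beta$ locally if and only if $N\ge p\rho$.
\item[(ii)] If $N\ge p\rho$, then for almost every additional design point, the margins at the $N+1$ points determine $\beta$ among all coefficient matrices.
\end{itemize}
\end{theorem}

For a $K\times K$ table and one predictor, local identification therefore takes exactly $K+1$ distinct predictor values, and any $K+1$ will do. Complete observations need only two.

\subsection{Weak predictors}

If all slopes are zero, unpaired data carry no information on association. We next find how quickly the information vanishes near this case. Let $o=(1,1)$, set $a_o=0$ and $b_o=0$, and write $\theta=(a_c,b_c)_{c\ne o}$.
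\begin{itemize}
\item[] \textbf{A2.} The distribution of $z_i$ is fixed and has bounded support. The intercepts are $a_c$ and the slopes are $\epsilon b_c$, where $\epsilon>0$ is known.
\end{itemize}
Define
\[
r_*=\min\Big\{k\in\mathbb N:\binom{k+d}{d}\ge p\rho\Big\}.
\]
Since $\rho>1$, we have $r_*\ge2$.

\begin{theorem}\label{thm:weak}
Suppose A1 and A2 hold. There is an integer $r\in\{r_*,r_*+1\}$, depending only on $d$ and the dimensions of the table, with the following property. For almost every $\theta_0$ and every sufficiently small closed ball $\Theta$ centered at $\theta_0$, there is an $\epsilon_0>0$ such that
\begin{equation}\label{eq:rate}
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_2^2\asymp\min\Big\{1,\frac1{n\epsilon^{2r}}\Big\},
\end{equation}
with constants not depending on $n\ge1$ or $\epsilon\in(0,\epsilon_0]$. Moreover:
\begin{itemize}
\item[(i)] if $d=1$, then $r=r_*=\lceil2\rho\rceil-1$;
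\item[(ii)] if $p\ge C-1$, then $r=r_*=2$;
\item[(iii)] if $r_*\ge3$ and $\binom{r_*+d}{d}>p\lceil\rho\rceil$, then $r=r_*$.
\end{itemize}
In cases (i) and (ii), the minimax squared error for the log odds ratios $D'a$ also has the order in \eqref{eq:rate}.
\end{theorem}

With complete observations, the sample size needed to estimate $D'a$ does not depend on $\epsilon$. With unpaired observations of a $K\times K$ table and one predictor, it is of order $\epsilon^{-2K}$. Additional predictors help, even though they add parameters. For a $3\times2$ table, the order is $\epsilon^{-6}$ with one predictor and $\epsilon^{-4}$ with four.

The theorem also shows how heavily identification relies on the form of \eqref{eq:model}. In cases (i) and (ii), a change of order $\epsilon^r$ in the margins can correspond to a change of order one in the log odds ratios. Outside cases (i)--(iii), we determine $r$ only to within one. We make no claim about the exponent on null sets of parameters, such as exact conditional independence.

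\subsection{High-dimensional estimation}

Let $\mathcal G(\beta)=-n^{-1}\sum_{i}\log P_\beta(Y_{g_i}=y_{i,g_i}\mid z_i)$ be the observed data negative log-likelihood, and let $\mathcal B=\{\beta:\beta1_C=0,\ \|\beta\|_F\le R\}$. We consider the semi-supervised estimator of Molstad and Rothman (2023), restricted to $\mathcal B$:
\begin{equation}\label{eq:est}
\hat\beta\in\argmin_{\beta\in\mathcal B}\Big\{\mathcal G(\beta)+\lambda\sum_{m=2}^p\|D'\beta_{m,:}\|_2+\gamma\sum_{m=2}^p\|\beta_{m,:}\|_2\Big\}.
\end{equation}
Write $\beta^\dagger$ for the true coefficient matrix with its rows centered.
\begin{itemize}
\item[] \textbf{A3.} We have $z_i\sim{\rm N}_d(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/L,L]$. The matrix $\beta^\dagger$ belongs to $\mathcal B$, is identified, and has at most $s\ge1$ nonzero rows besides the intercept.
\end{itemize}
Theorem \ref{thm:ident}(ii) gives a sufficient condition for identification. No restricted eigenvalue assumption is made.

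\begin{theorem}\label{thm:high}
Suppose A1 and A3 hold and $\log(np)\le n$. There are constants $A$ and $A'$ such that if $\gamma\ge A\{\log(np)/n\}^{1/2}$ and $0\le\lambda\le\gamma$, then
\[
\E\|\hat\beta-\beta^\dagger\|_F^2\le A's\gamma^2 .
\]
The constants depend only on $L$, $R$, the $\omega_g$, the dimensions of the table, and the distribution of the $C$-dimensional linear predictor $(\beta^{\dagger})'x$.
\end{theorem}

At a fixed signal strength, the squared error is thus $O\{s\log(np)/n\}$. For $p\ge n$, this is the dependence on $(n,p,s)$ that Molstad and Rothman (2023) obtain for complete data. The criterion in \eqref{eq:est} need not be convex. Theorem \ref{thm:high} concerns its global minimizers, and we do not claim that a particular algorithm finds one.

\section{Generalization to more than two responses}\label{sec:multi}

Suppose there are $G\ge2$ responses with $K_1,\dots,K_G\ge2$ categories, and each subject still reveals one. Set
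\[
\mathcal C=\prod_{g}[K_g],\qquad C=\prod_gK_g,\qquad q=\sum_g(K_g-1),\qquad \rho=\frac{C-1}{q},\qquad o=(1,\dots,1).
\]
Let $D$ encode the log odds ratios of every pair of responses at all fixed levels of the others. The null space of $D'$ then consists of the additive arrays $c\mapsto\sum_gf_g(c_g)$.

With these definitions, Theorems \ref{thm:ident}--\ref{thm:high} and Proposition \ref{prop:ties} hold as stated, and we prove them in this generality. In particular, one-way margins determine interactions of all orders. The cost grows quickly with $G$: for $G$ binary responses and one predictor, $r=\lceil2(2^G-1)/G\rceil-1$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ahfock, D., Pyne, S., and McLachlan, G. J. (2019). Statistical matching of non-Gaussian data. arXiv:1903.12342.
\item Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. \emph{J. Algebraic Geom.}, 4.
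\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item D'Orazio, M., Di Zio, M., and Scanu, M. (2006). Statistical matching for categorical data: displaying uncertainty and using logical constraints. \emph{J. Off. Stat.}, 22.
\item Edmonds, J. (1965). Minimum partition of a matroid into independent subsets. \emph{J. Res. Nat. Bur. Standards}, 69B.
\item Evans, K., Sun, B., Robins, J., and Tchetgen Tchetgen, E. J. (2021). Doubly robust regression analysis for data fusion. \emph{Statist. Sinica}, 31. arXiv:1808.07309.
\item Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. arXiv:2108.09805.
\item Goodman, L. A. (1953). Ecological regressions and behavior of individuals. \emph{Amer. Sociol. Rev.}, 18.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46.
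\item Jiang, W. and Tanner, M. A. (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks}, 12.
\item Lov\'asz, L. (1977). Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}. Academic Press.
\item Molstad, A. J. and Rothman, A. J. (2023). A likelihood-based approach for multivariate categorical response regression in high dimensions. \emph{J. Amer. Statist. Assoc.}, 118. arXiv:2007.07953.
\item Motwani, K., Bacher, R., and Molstad, A. J. (2023). Binned multinomial logistic regression for integrative cell type annotation. arXiv:2111.12149.
\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34.
\item Wang, A. (2021). A BLP demand model of product-level market shares with complementarity. Warwick Economics Research Papers, No.\ 1351.
\end{list}

\newpage
\begin{center}\Large Supplementary Material\end{center}
\appendix

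\section{Proofs of results in Section \ref{sec:ident}}

Given slopes $b_c$ and a vector $v\in\R^C$, define the functions of $z$
\[
S_{g,k}[v]=\sum_{c:\,c_g=k}v_ce^{b_c'z},\qquad Z[v]=\sum_cv_ce^{b_c'z}.
\]
We omit the argument when it is the vector $w$ with entries $w_c=e^{a_c}$, so that $P(Y_g=k\mid z)=S_{g,k}/Z$. Tildes indicate a second model. Two models have the same margins exactly when
\begin{equation}\label{eq:twin}
\tilde S_{g,k}=hS_{g,k}\quad\text{for all }(g,k),\qquad\text{where } h=\tilde Z/Z .
\end{equation}
We will use that the functions $x_me^{b'z}$, for $m\in[p]$ and $b\in\R^d$, are linearly independent. A finitely generated subgroup $\Lambda\subset\R^d$ is isomorphic to some $\mathbb Z^l$. The exponential sums with exponents in $\Lambda$ therefore form a ring $\R[\Lambda]$ of Laurent polynomials in $l$ variables, which has unique factorization.

\begin{lemma}\label{lem:info}
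The matrix $\mathcal I(\beta)$ is singular if and only if $\beta$ has a twin with the same slopes.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:info}.}
Let $\mathcal N$ be the linear space of all $v$ with $S_{g,k}[v]Z=S_{g,k}Z[v]$ for every $(g,k)$. It contains $w$. With $\circ$ denoting the entrywise product, the derivative of $S_{g,k}/Z$ in a direction $\Delta\in\R^{p\times C}$ is
\[
Z^{-2}\sum_{m=1}^px_m\big(S_{g,k}[w\circ\Delta_{m,:}]Z-S_{g,k}Z[w\circ\Delta_{m,:}]\big).
\]
The information in direction $\Delta$ is zero exactly when all these analytic functions vanish identically. By linear independence, this means that $w\circ\Delta_{m,:}\in\mathcal N$ for every $m$. Directions with constant rows are trivial, so $\mathcal I(\beta)$ is singular if and only if $\dim\mathcal N>1$. Since $w$ is positive, this holds if and only if $\mathcal N$ contains a positive vector not proportional to $w$. Such vectors are precisely the weights of twins with the same slopes. $\blacksquare$

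\medskip
\noindent\textbf{Proof of Theorem \ref{thm:ident}.}
\emph{Part (i).} By Lemma \ref{lem:info}, it suffices to show that two models with the same margins, each having distinct slopes, are equal. On almost every line through the origin, both models have distinct projected slopes. Equality on all such lines implies equality, so we may assume $d=1$.

As $z\to-\infty$, each model concentrates on its cell of smallest slope. The limiting margins determine that cell, so it is the same cell $c^0$ in both models. Normalize its intercept and slope to zero in both. All other slopes are then positive.

Suppose that $\tilde Z\ne Z$. Let $\alpha e^{\delta z}$ be the nonzero term of $\tilde Z-Z$ with the smallest exponent, so that $\delta>0$. After exchanging the models if necessary, $\alpha>0$. Fix $g$ and put $k=c^0_g$. Both $Z$ and $S_{g,k}$ tend to one as $z\to-\infty$, so \eqref{eq:twin} gives
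\[
\tilde S_{g,k}-S_{g,k}=(\tilde Z-Z)\,S_{g,k}/Z\sim\alpha e^{\delta z}.
\]
The coefficients of $S_{g,k}$ are nonnegative. Hence $e^{\delta z}$ has a positive coefficient in $\tilde S_{g,k}$, and some cell $c$ with $\tilde b_c=\delta$ satisfies $c_g=c^0_g$. Only one cell has $\tilde b_c=\delta$, so the same cell does this for every $g$. It is therefore $c^0$, which contradicts $\delta>0$.

Thus $\tilde Z=Z$, and $\tilde S_{g,k}=S_{g,k}$ for all $(g,k)$. The term $w_ce^{b_cz}$ of $Z$ occurs in $S_{g,k}$ exactly when $k=c_g$. Each term therefore belongs to the same cell in both models, and the models are equal.

\emph{Part (ii).} The slopes of $\beta$ are distinct. By (i), it suffices to show that any $\tilde\beta$ with the same margins also has distinct slopes. Let $\Lambda\cong\mathbb Z^l$ be generated by the slopes of both models, and fix a cell $c$. A feasible system of linear inequalities with rational coefficients has a rational solution. So, as a point of $\mathbb Z^l\subset\R^l$, $b_c$ lies outside the convex hull of the other slopes of $\beta$. A separating functional gives a homomorphism $\chi:\Lambda\to\R$ with $\chi(b_c)>\chi(b_{\bar c})$ for all $\bar c\ne c$.

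The substitution $e^{b'z}\mapsto e^{\chi(b)t}$ is a ring homomorphism on $\R[\Lambda]$, so it preserves the identities $\tilde S_{g,k}Z=S_{g,k}\tilde Z$. It yields two models in the scalar predictor $t$ with the same margins. The first concentrates on $c$ as $t\to\infty$, and hence so does the second. This forces $\chi(\tilde b_c)>\chi(\tilde b_{\bar c})$ for all $\bar c\ne c$. Since $c$ was arbitrary, the slopes of $\tilde\beta$ are distinct. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:ties}.}
If the slopes are cyclic, there is a $v\ne0$ with $S_{g,k}[v]=0$ for all $(g,k)$, and hence $Z[v]=0$. This $v$ lies in $\mathcal N$ and is not proportional to $w$. The claim follows from the proof of Lemma \ref{lem:info}.

Suppose the slopes are not cyclic, and let $\Lambda$ be the group they generate. Fix the weights that occur in $S_{1,1}$. For each of its finitely many irreducible factors in $\R[\Lambda]$, divisibility of $S_{1,2}$ by that factor is a linear condition on the remaining weights. The condition is nontrivial, because a single exponential is a unit. Hence $S_{1,1}$ and $S_{1,2}$ are coprime for almost every $w$.

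For such a $w$, let $\tilde w>0$ give the same margins with the same slopes. From $\tilde S_{1,1}S_{1,2}=\tilde S_{1,2}S_{1,1}$ we get $h=\tilde S_{1,1}/S_{1,1}\in\R[\Lambda]$. The numerator and denominator have the same exponents. In a lexicographic order on $\Lambda$, the largest and smallest exponents of $h$ are therefore zero, so $h$ is constant. Now $v=\tilde w-hw$ satisfies $S_{g,k}[v]=0$ for all $(g,k)$. Its restriction to each class of cells with a common slope has zero margins, so $v=0$. Lemma \ref{lem:info} completes the proof. $\blacksquare$

\section{Proofs of Theorems \ref{thm:design} and \ref{thm:weak}}

\subsection{Main proofs}\label{sec:mainB}

Let $\phi(c)\in\{0,1\}^q$ have entries $1(c_g=k)$ for $g\in[G]$ and $2\le k\le K_g$. These vectors are distinct, $\phi(o)=0$, and they include the standard basis. The free marginal probabilities are
\[
\mu(z;\theta)=\frac{\sum_{c\ne o}\phi(c)e^{a_c+b_c'z}}{1+\sum_{c\ne o}e^{a_c+b_c'z}} .
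\]
A matrix that is analytic on a Euclidean space attains its maximal rank on an open set of full measure. We call this its \emph{generic rank}. For $F\subseteq\mathcal C\setminus\{o\}$, let $\rk F$ be the dimension of the span of $\phi(F)$. We use three lemmas, which are proved in the next subsection. The first removes the denominator of $\mu$.

\begin{lemma}\label{lem:linear}
Fix $M$ functionals, each of which evaluates a function of $z$, or one of its partial derivatives, at a point. Let $T(b)\in\R^{M\times p}$ be the result of applying them to $(1,z')e^{b'z}$. Let $\Phi(\theta)\in\R^{Mq}$ be the result of applying them to the coordinates of $\mu(\cdot\,;\theta)$. Then the generic rank of the Jacobian of $\Phi$ is at least that of the block row matrix
\begin{equation}\label{eq:block}
\big[\,\phi(c)\otimes T(b_c)\,\big]_{c\ne o}.
\end{equation}
The same holds for the Jacobian with respect to the slopes alone, if the first column of $T$ is deleted.
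\end{lemma}

\begin{lemma}\label{lem:dense}
Every $F\subseteq\mathcal C\setminus\{o\}$ satisfies $|F|\le\rho\rk F$.
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $T:\R^d\to\R^{M\times e}$ be analytic. Suppose that for every subspace $V\subseteq\R^M$ of dimension at most $e$, there is a $b$ for which $T(b)'$ is injective on $V$. Then \eqref{eq:block} has generic rank $\min\{Mq,\,e(C-1)\}$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:design}.}
\emph{Part (i).} Use the evaluations at $z_1,\dots,z_N$, so that $T(b)'f=\sum_if_ie^{b'z_i}x_i$. The $z_i$ are distinct. After reordering them, we can choose $\bar b$ with $\bar b'z_1>\dots>\bar b'z_N$. A subspace $V$ of dimension $k\le p$ has a basis $f^1,\dots,f^k$ whose first nonzero entries equal one and occur at distinct positions $i_1,\dots,i_k$. As $t\to\infty$,
\[
e^{-t\bar b'z_{i_l}}\,T(t\bar b)'f^l\to x_{i_l},\qquad l\in[k].
\]
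The limits are linearly independent, so $T(t\bar b)'$ is injective on $V$ for large $t$. Lemmas \ref{lem:linear} and \ref{lem:rank} give the stated rank, which is the largest possible. If $N\ge p\rho$, then $\mathcal M$ is generically an immersion. Otherwise it is generically a submersion whose fibers have positive dimension.

\emph{Part (ii).} Let $E$ be the closed null set on which $\mathcal M$ is not an immersion. Its complement is covered by countably many open sets $O$, on each of which $\Pi\mathcal M$ is a diffeomorphism onto its image for some projection $\Pi$ onto $p(C-1)$ coordinates. Since $\Pi\mathcal M(E)$ is null, so is $\{\theta\in O:\mathcal M(\theta)\in\mathcal M(E)\}$. For almost every $\theta$, the fiber of $\mathcal M$ through $\theta$ therefore avoids $E$, and so is discrete and countable.

By Theorem \ref{thm:ident}(ii), we may also assume that $\theta$ is identified. For each other point $\tilde\theta$ of the fiber, the analytic function $\mu(\cdot\,;\tilde\theta)-\mu(\cdot\,;\theta)$ then vanishes only on a null set. Any additional point outside the union of these null sets has the required property. $\blacksquare$

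\medskip
The next proof uses two published results.
\begin{itemize}
\item \emph{Edmonds (1965).} A finite family of vectors can be partitioned into $\ell$ linearly independent sets if every subfamily has at most $\ell$ times as many members as the dimension of its span.
\item \emph{Alexander and Hirschowitz (1995).} Let $k\ge3$. For generic points $t_1,\dots,t_\ell$, the map $f\mapsto(f(t_l),\nabla f(t_l))_{l\in[\ell]}$ on polynomials of degree at most $k$ in $d$ variables has maximal rank, unless $(d,k,\ell)$ is $(2,4,5)$, $(3,4,9)$, $(4,3,7)$, or $(4,4,14)$.
\end{itemize}
All four exceptions have $\binom{k+d}{d}\le p\ell$. So whenever $k\ge3$ and $\binom{k+d}d>p\ell$, the map is onto for some real points.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:weak}.}
Let $\mathcal J_k(\theta)$ list the partial derivatives of $\mu(\cdot\,;\theta)$ at $z=0$ of order at most $k$. Define $r$ as the least $k$ for which the Jacobian of $\mathcal J_k$ has generic rank $p(C-1)$. Counting rows gives $r\ge r_*$.

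In Lemma \ref{lem:linear}, the map $\mathcal J_k$ corresponds to $M=\binom{k+d}d$. Identifying $\R^M$ with the polynomials of degree at most $k$, we have
\[
T(b)'f=(f(b),\nabla f(b)).
\]

\emph{Step 1: the value of $r$.} Let $d=1$. A nonzero polynomial is nonzero somewhere, and two linearly independent polynomials have a nonzero Wronskian. Lemma \ref{lem:rank} thus applies with $e=2$. The generic rank is $\min\{(k+1)q,\,2(C-1)\}$, which proves (i).

Next put $\ell=\lceil\rho\rceil$, and suppose $k\ge3$ and $M>p\ell$. By Lemma \ref{lem:dense} and Edmonds' theorem, $\mathcal C\setminus\{o\}$ splits into sets $I_1,\dots,I_\ell$ on each of which the $\phi(c)$ are linearly independent. By the Alexander--Hirschowitz theorem, there are points for which $[T(t_1),\dots,T(t_\ell)]$ has full column rank. Setting $b_c=t_l$ for $c\in I_l$ gives \eqref{eq:block} full column rank, so $r\le k$. This proves (iii). If $d\ge2$, there are at least $p$ monomials of degree exactly $r_*+1$, and so
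\[
\binom{r_*+1+d}{d}\ge p\rho+p>p\ell .
\]
Hence $r\le r_*+1$.

For (ii), take $k=2$. Choose slopes for which the $C-1$ vectors $y_c=(1,b_c')'\in\R^p$ are linearly independent. Write a quadratic as $f(b)=y'Qy$, where $y=(1,b')'$ and $Q$ is symmetric. Then
\[
u_cf(b_c)+v_c'\nabla f(b_c)=y_c'Q\eta_c,\qquad \eta_c=u_cy_c+2(0,v_c')',
\]
and $\eta_c$ determines $(u_c,v_c)$. A null vector $(u_c,v_c)_{c\ne o}$ of \eqref{eq:block} therefore satisfies
\[
\sum_{c\ne o}\phi(c)\otimes(y_c\eta_c'+\eta_cy_c')=0 .
\]
Extend the $y_c$ to a basis of $\R^p$, and let $\eta_{c,j}$ be the coordinates of $\eta_c$ in it. Comparing coefficients gives $\eta_{c,j}=0$ when $j=c$ or $j$ indexes an added basis vector. For $\bar c\ne c$, it gives $\eta_{c,\bar c}\phi(c)+\eta_{\bar c,c}\phi(\bar c)=0$. Two distinct nonzero binary vectors are linearly independent, so every $\eta_c$ is zero. Thus $r=2$.

\emph{Step 2: upper bound.} Let $\theta_0$ be a point at which the Jacobians of $\mathcal J_r$ and $\mathcal J_{r-1}$, and that of $\mathcal J_{r-1}$ with respect to the slopes, all have their generic ranks. On a sufficiently small ball $\Theta$, we have $\|\mathcal J_r(\theta)-\mathcal J_r(\tilde\theta)\|_2\gtrsim\|\theta-\tilde\theta\|_2$. Let $\delta_\alpha\in\R^q$ be the block of this difference with multi-index $\alpha$. Uniformly on the support of $z$, Taylor's theorem gives
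\begin{equation}\label{eq:taylor}
\mu(\epsilon z;\theta)-\mu(\epsilon z;\tilde\theta)=\sum_{|\alpha|\le r}\frac{\epsilon^{|\alpha|}z^\alpha}{\alpha!}\,\delta_\alpha+O\big(\epsilon^{r+1}\|\theta-\tilde\theta\|_2\big).
\end{equation}
Let $\psi(z)$ list the monomials of degree at most $r$, and put $W(\theta)=\E\{\psi(z)\mu(\epsilon z;\theta)'\}$. Since $z$ has a density, $\E\{\psi(z)\psi(z)'\}$ is invertible. For small $\epsilon$, \eqref{eq:taylor} therefore implies
\[
\|W(\theta)-W(\tilde\theta)\|_F\gtrsim\epsilon^r\|\theta-\tilde\theta\|_2,\qquad\theta,\tilde\theta\in\Theta .
\]
Let $U_i\in\R^q$ have entries $1(g_i=g,\,Y_{i,g}=k)/\omega_g$. Then $\hat W=n^{-1}\sum_i\psi(z_i)U_i'$ is unbiased for $W(\theta)$, with mean squared error $O(1/n)$. A minimizer $\hat\theta$ of $\|\hat W-W(\cdot)\|_F$ over $\Theta$ satisfies $\|W(\hat\theta)-W(\theta)\|_F\le2\|\hat W-W(\theta)\|_F$. Its risk is thus $O\{1/(n\epsilon^{2r})\}$. The risk is also $O(1)$, because $\Theta$ is bounded.

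\emph{Step 3: lower bound.} By the definition of $r$, the Jacobian of $\mathcal J_{r-1}$ at $\theta_0$ has a nonzero null vector $(u,v)$. Here $u$ is the intercept part and $v$ is the slope part. By the constant rank theorem, there is a smooth curve $\theta(t)\in\Theta$, $|t|\le t_0$, that passes through $\theta_0$ with tangent $(u,v)$ and on which $\mathcal J_{r-1}$ is constant.

By \eqref{eq:taylor}, the margins at $\theta(t)$ and $\theta_0$ differ by $O(\epsilon^r|t|)$. All marginal probabilities are bounded away from zero, so the Kullback--Leibler divergence between the two samples is $O(n\epsilon^{2r}t^2)$. For small $t_0$, we have $\|\theta(t)-\theta_0\|_2\gtrsim|t|$. Le Cam's two-point bound with $t=\min\{t_0,(n\epsilon^{2r})^{-1/2}\}$ proves \eqref{eq:rate}.

\emph{Step 4: log odds ratios.} The upper bound follows from Step 2. Step 3 gives the lower bound if the null vector can be chosen with $D'u\ne0$, where $u_o=0$. Let $\Cov$ denote covariance under the cell probabilities at $z=0$, and note that $\Cov(\phi,\phi)$ is invertible. Since the derivative of $\mathcal J_0$ vanishes along it, every null vector satisfies $\Cov(\phi,u)=0$. If $D'u=0$, then $u$ is a linear function of $\phi$, and so $u=0$. It is therefore enough to find a null vector with $u\ne0$.

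In case (ii), $\mathcal J_{r-1}$ consists of $\mu(0;\theta)$ and $\Cov(\phi,b)$. Since $C-1>q$, some $u\ne0$ has $\Cov(\phi,u)=0$. The linear map $v\mapsto\Cov(\phi,v)$ is onto, so $u$ can be completed to a null vector.

In case (i), apply Lemmas \ref{lem:linear} and \ref{lem:rank} to the slopes alone and to the derivatives of orders $1,\dots,r-1$. Here $e=1$, and the hypothesis of Lemma \ref{lem:rank} holds because a nonzero polynomial without constant term has a nonzero derivative. The null vectors with $u=0$ thus form a space of dimension at most $\max\{0,\,C-1-(r-1)q\}$. The whole null space has dimension at least $2(C-1)-rq$. This is strictly larger, because $r<2\rho$ and $C-1>q$. $\blacksquare$

\subsection{Proofs of results in Section \ref{sec:mainB}}

\noindent\textbf{Proof of Lemma \ref{lem:linear}.}
For $\tau>0$, add $\log\tau$ to every $a_c$ with $c\ne o$, and divide $\mu$ by $\tau$. Neither operation changes the generic rank. The result is
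\[
\sum_{c\ne o}\phi(c)e^{a_c+b_c'z}\Big/\Big(1+\tau\sum_{c\ne o}e^{a_c+b_c'z}\Big),
\]
which is analytic at $\tau=0$. At $\tau=0$ and $a=0$, the corresponding Jacobian is \eqref{eq:block}. A nonzero minor remains nonzero for small $\tau>0$. The same argument applies to the columns belonging to the slopes. $\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:dense}.}
Let $F$ be nonempty. Choose $\rk F$ coordinates such that projection onto them is injective on the span of $\phi(F)$. Say that $t_g\le K_g-1$ of them belong to response $g$. The $|F|+1$ vectors $\phi(c)$, $c\in F\cup\{o\}$, have distinct projections, and at most $\prod_g(t_g+1)$ projections are possible. Hence
\[
\frac{|F|}{\rk F}\le\frac{\prod_g(t_g+1)-1}{\sum_gt_g}.
\]
As a function of one $t_g$, the right side is $(Pt_g+P-1)/(t_g+\sigma)$, where $P=\prod_{j\ne g}(t_j+1)$ and $\sigma=\sum_{j\ne g}t_j$. Either $\sigma\ge1$ or $P=1$, so $P\sigma\ge P-1$ and this function is nondecreasing. Raising each $t_g$ in turn to $K_g-1$ gives the bound $\rho$. $\blacksquare$

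\medskip
Formula \eqref{eq:union} below has the form of the matroid union theorem. Its inductive proof is in the spirit of the generic point arguments of Lov\'asz (1977).

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:rank}.}
For $E\subseteq\mathcal C\setminus\{o\}$, let $\nu(E)$ be the generic rank of the blocks of \eqref{eq:block} indexed by $E$. Fix slopes at which all these ranks are attained. The left null space of the blocks in $E$ is
\[
\mathcal P_E=\{P\in\R^{M\times q}:T(b_c)'P\phi(c)=0\text{ for all }c\in E\}.
\]
We show by induction on $|E|$ that
\begin{equation}\label{eq:union}
\nu(E)=e\,|E\setminus F|+M\rk F\qquad\text{for some }F\subseteq E .
\end{equation}
This is clear for empty $E$. For $c\in E$, let $V_c=\{P\phi(c):P\in\mathcal P_{E\setminus\{c\}}\}$. Then $\nu(E)-\nu(E\setminus\{c\})$ is the rank of $T(b_c)'$ on $V_c$. The space $V_c$ does not depend on $b_c$, and changing $b_c$ cannot raise the rank above $\nu(E)$. By the hypothesis on $T$, this difference therefore equals $\min(e,\dim V_c)$.

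If $\dim V_c\ge e$ for some $c$, then \eqref{eq:union} follows from the induction hypothesis for $E\setminus\{c\}$. Otherwise, $T(b_c)'$ is injective on $V_c$ for every $c\in E$. In that case $\mathcal P_E=\{P:P\phi(c)=0\text{ for all }c\in E\}$, and \eqref{eq:union} holds with $F=E$.

Now take $E=\mathcal C\setminus\{o\}$. Lemma \ref{lem:dense} gives
\[
\nu(E)\ge e(C-1-|F|)+M|F|/\rho\ge(C-1)\min(e,M/\rho)=\min\{e(C-1),\,Mq\}.
\]
The size of the matrix gives the reverse inequality. $\blacksquare$

\section{Proof of Theorem \ref{thm:high}}

In this section, constants may depend on the quantities listed in Theorem \ref{thm:high}. Write $\Delta=\beta-\beta^\dagger$ and $\|\Delta\|_{1,2}=\sum_m\|\Delta_{m,:}\|_2$, and let $\mathcal K(\beta)=\E\{\mathcal G(\beta)-\mathcal G(\beta^\dagger)\}$. The following lemma takes the place of convexity.

\begin{lemma}\label{lem:growth}
There is a constant $\kappa>0$ such that $\mathcal K(\beta)\ge\kappa\|\Delta\|_F^2$ for all $\beta\in\mathcal B$.
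\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:growth}.}
By Pinsker's inequality, $\mathcal K(\beta)\ge\frac12(\min_g\omega_g)\,\mathcal Q(\beta)$, where $\mathcal Q(\beta)=\E\|\mu(z;\beta)-\mu(z;\beta^\dagger)\|_2^2$. We reduce the problem of bounding $\mathcal Q$ to one of fixed dimension.

Identification is preserved by invertible linear changes of $z$, and by deleting predictors whose coefficients are zero. It is also preserved by appending such predictors. To see this, take a model in the larger space with the same margins, and fix the new predictors at any value. The resulting model must equal $\beta^\dagger$, so the new predictors have no effect in it.

Whiten $z$, which changes Frobenius norms by a factor of at most $\sqrt L$. If $d<2C$, append independent standard normal predictors with zero coefficients until $d=2C$. Let $\Gamma$ be the covariance matrix of $(\beta^\dagger)'x$. After a rotation, the true slope matrix consists of $\Gamma^{1/2}$ followed by rows of zeros. A further rotation of the last $d-C$ coordinates makes the slope matrix of $\beta$ vanish beyond row $2C$.

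It thus suffices to treat $d=2C$, $\Sigma=I$, radius $R\sqrt L$, and one identified parameter determined by the distribution of $(\beta^\dagger)'x$. In this setting, $\mathcal Q$ is continuous on a compact set and vanishes only at $\beta^\dagger$. The map $\beta\mapsto\mu(\cdot\,;\beta)$ is differentiable in $L^2$, because its second derivatives are $O(\|x\|_2^2)$. By Lemma \ref{lem:info}, its derivative at $\beta^\dagger$ is injective on matrices with centered rows. Hence $\mathcal Q(\beta)/\|\Delta\|_F^2$ is bounded away from zero near $\beta^\dagger$, and by compactness it is so elsewhere. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:high}.}
Define
\[
\Xi=\sup_{\beta\in\mathcal B}\big[\mathcal K(\beta)-\{\mathcal G(\beta)-\mathcal G(\beta^\dagger)\}-\gamma\|\Delta\|_{1,2}\big].
\]
Let $\hat\Delta=\hat\beta-\beta^\dagger$, and let $\mathcal S$ index the intercept and the nonzero rows of $\beta^\dagger$. With $\|D\|$ denoting the operator norm, the optimality of $\hat\beta$ and the triangle inequality give
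\[
\mathcal G(\hat\beta)-\mathcal G(\beta^\dagger)\le(\gamma+\lambda\|D\|)\|\hat\Delta_{\mathcal S,:}\|_{1,2}-\gamma\|\hat\Delta_{\mathcal S^c,:}\|_{1,2}.
\]
Combining this with Lemma \ref{lem:growth} yields $\kappa\|\hat\Delta\|_F^2\le\Xi+(2+\|D\|)\gamma\sqrt{s+1}\,\|\hat\Delta\|_F$. Hence
\begin{equation}\label{eq:basic}
\|\hat\Delta\|_F^2\le2\Xi/\kappa+(2+\|D\|)^2(s+1)\gamma^2/\kappa^2 .
\end{equation}

It remains to bound $\E\,\Xi$. Let $f_i(\beta)$ be the loss of observation $i$ at $\beta$ minus its loss at $\beta^\dagger$. As a function of $\beta'x_i$, the loss has a gradient that is a difference of two probability vectors, so it is $\sqrt2$-Lipschitz. Let $\xi_i\sim{\rm N}(0,1)$ and $\zeta_i\sim{\rm N}_C(0,I)$ be independent of each other and of the data. Symmetrization and Jensen's inequality give
\[
\E\,\Xi\le\E\sup_{\beta\in\mathcal B}\Big\{\frac{2}{n\,\E|\xi_1|}\sum_i\xi_if_i(\beta)-\gamma\|\Delta\|_{1,2}\Big\}.
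\]
Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. This is the Sudakov--Fernique inequality in the form given by Chatterjee (2005). We apply it conditionally on the data. Since $2\sqrt2/\E|\xi_1|<4$ and $\|\Delta\|_{1,2}\le2R\sqrt p$, we obtain
\[
\E\,\Xi\le\E\sup_{\beta\in\mathcal B}\Big\{\frac4n\sum_ix_i'\Delta\zeta_i-\gamma\|\Delta\|_{1,2}\Big\}\le2R\sqrt p\;\E(4H-\gamma)_+,
\]
where $H=\max_{m\in[p]}\|n^{-1}\sum_ix_{im}\zeta_i\|_2$.

The variables $x_{im}\zeta_{ic}$ are centered and uniformly subexponential. By Bernstein's inequality, there is a constant $\kappa_0>0$ such that
\[
P(H>t)\le2pC\exp\{-\kappa_0n\min(t^2,t)\}.
\]
Put $\tau=\{\log(np)/n\}^{1/2}\le1$ and $A=\max(4,8/\kappa_0)$. For $t\ge\gamma/4\ge\tau$, we have $\min(t^2,t)\ge\tau t$. Therefore
\[
\E(4H-\gamma)_+=4\int_{\gamma/4}^\infty P(H>t)\,dt\le\frac{8pC}{\kappa_0n\tau}\,(np)^{-2}.
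\]
Since $n\tau\ge(\log2)^{1/2}$, it follows that $\E\,\Xi\lesssim1/n\lesssim\gamma^2$. Taking expectations in \eqref{eq:basic} completes the proof. $\blacksquare$

\end{document}
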